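# A Two-Point Proof of the Inconsistency of Continuous Adversarial Surrogate Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust classifiers are usually trained by minimizing a continuous surrogate for the adversarial 0/1 loss. Awasthi, Frank, Mao, Mohri and Zhong (2021) showed that no continuous margin-based surrogate is consistent over unit-norm linear predictors. Their proof computes an adversarial risk on the circle in twelve cases, differentiates the surrogate risk, and uses a second distribution for the remaining losses. We give a proof of a few lines, based on distributions with two atoms and the fact that a limit of minimizers is a minimizer. It holds in every dimension, for every fixed perturbation radius in $(0,1)$, and for every continuous loss, margin-based or not. It also produces an exact surrogate minimizer whose excess adversarial risk is at least $1/3$.

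**Keywords:** adversarial robustness, $\mathscr H$-consistency, linear predictors, surrogate losses.

## 1. Introduction

A small change to an input can alter the prediction of an accurate classifier (Szegedy et al., 2014). The *adversarial 0/1 loss* accounts for this by charging a predictor for any error within distance $\gamma$ of an example. This loss is hard to optimize, so training relies on a continuous surrogate (Madry et al., 2018). Does minimizing the surrogate over a hypothesis set $\mathscr H$ also minimize the adversarial risk over $\mathscr H$? If it does for all distributions, the surrogate is called *$\mathscr H$-consistent* (see Long and Servedio, 2013).

Bao et al. (2020) studied the pointwise form of this property, *$\mathscr H$-calibration*, and found non-convex calibrated losses for linear predictors. Awasthi et al. (2021a, Theorems 22 and 23) then showed that, for these predictors, every continuous margin-based loss is inconsistent, as is the supremum-based version of every continuous non-increasing one. That impossibility theorem is the subject of this paper.

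The only earlier proof we know is the original one. It constructs a family of noisy distributions on the circle, finds the best robust classifier for each, and tests whether that classifier is a critical point of the surrogate risk.

In Section 3.1, we prove the theorem without locating any minimizer. We place a heavy example and a light example in conflict, and slide the heavy one toward the origin. While its norm exceeds $\gamma$, an optimal robust classifier sides with it. Once its norm equals $\gamma$, it cannot be classified robustly, and an optimal classifier sides with the light example. A continuous surrogate cannot follow this jump.

In Section 3.2, we add a complement that the main proof does not use: a single distribution on the unit circle on which all continuous losses fail. Section 2 fixes the notation, and Appendix A compares our argument with earlier work.

## 2. Preliminaries

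We use the setting of Awasthi et al. (2021a). The input space $\mathscr X$ is the closed Euclidean unit ball of $\mathbb R^d$, and the label set is $\mathscr Y=\{-1,+1\}$. The hypothesis set is
$$\mathscr H_{\rm lin}=\{\mathbf x\mapsto \mathbf w\cdot\mathbf x:\ \|\mathbf w\|=1\},$$
which we identify with the unit sphere.

A loss $\ell(\mathbf w,\mathbf x,y)\in\mathbb R_+$ is *continuous* if it is continuous in $(\mathbf w,\mathbf x)$ for each $y$. Given a distribution on $\mathscr X\times\mathscr Y$, we write $\mathcal R_\ell(\mathbf w)=\mathbb E[\ell(\mathbf w,\mathbf x,y)]$ for the risk and $\mathcal R^*_\ell=\inf_{\|\mathbf w\|=1}\mathcal R_\ell(\mathbf w)$ for its infimum.

**Definition 1 ($\mathscr H_{\rm lin}$-Consistency).** A loss $\ell$ is *$\mathscr H_{\rm lin}$-consistent* with respect to a loss $\ell'$ if, for every distribution and every sequence of unit vectors $(\mathbf w_n)$,
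$$\mathcal R_\ell(\mathbf w_n)-\mathcal R^*_\ell\to0\quad\Longrightarrow\quad\mathcal R_{\ell'}(\mathbf w_n)-\mathcal R^*_{\ell'}\to0 .$$

**Robust Classification.** Fix $\gamma\in(0,1)$. As $\mathbf x'$ ranges over the ball of radius $\gamma$ around $\mathbf x$, the smallest value of $y\,\mathbf w\cdot\mathbf x'$ is $y\,\mathbf w\cdot\mathbf x-\gamma$. The adversarial 0/1 loss therefore takes the familiar form
$$\ell_\gamma(\mathbf w,\mathbf x,y)=\sup_{\|\mathbf x'-\mathbf x\|\le\gamma}\mathbb 1_{y\,\mathbf w\cdot\mathbf x'\le0}=\mathbb 1_{y\,\mathbf w\cdot\mathbf x\le\gamma}.\tag{1}$$
Radii $\gamma\ge1$ are excluded because $\ell_\gamma$ is then identically $1$.

A function $\phi:\mathbb R\to\mathbb R_+$ defines the *margin-based* loss $\phi(y\,\mathbf w\cdot\mathbf x)$ and the *supremum-based* loss
$$\tilde\phi(\mathbf w,\mathbf x,y)=\sup_{\|\mathbf z\|\le\gamma}\phi\big(y\,\mathbf w\cdot(\mathbf x+\mathbf z)\big).$$

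## 3. $\mathscr H$-Consistency

### 3.1 Negative results

**Theorem 2.** *Let $d\ge1$ and $\gamma\in(0,1)$, and let $\ell$ be a continuous loss. There exist a distribution with two atoms and a minimizer $\mathbf w$ of $\mathcal R_\ell$ over $\mathscr H_{\rm lin}$ such that*
$$\mathcal R_{\ell_\gamma}(\mathbf w)\ge\mathcal R^*_{\ell_\gamma}+\tfrac13 .$$
*In particular, $\ell$ is not $\mathscr H_{\rm lin}$-consistent with respect to $\ell_\gamma$.*

**Proof.** Fix a unit vector $\mathbf e$. For $s\in[\gamma,1)$, let $\mathscr P_s$ put mass $2/3$ on $(s\mathbf e,+1)$ and mass $1/3$ on $(\mathbf e,-1)$. By (1), the surrogate and adversarial risks under $\mathscr P_s$ are
$$F_s(\mathbf w)=\tfrac23\,\ell(\mathbf w,s\mathbf e,+1)+\tfrac13\,\ell(\mathbf w,\mathbf e,-1),\qquad
A_s(\mathbf w)=\tfrac23\,\mathbb 1_{s\,\mathbf w\cdot\mathbf e\le\gamma}+\tfrac13\,\mathbb 1_{-\mathbf w\cdot\mathbf e\le\gamma}.$$
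The sphere is compact, so $F_s$ has a minimizer $\mathbf w_s$.

If $\mathbf w_s\cdot\mathbf e\le0$ for some $s>\gamma$, then $A_s(\mathbf w_s)\ge2/3$ while $A_s(\mathbf e)=1/3$, as required.

Otherwise, choose $s_n\downarrow\gamma$ such that $\mathbf w_{s_n}$ converges to a unit vector $\mathbf w$. Then $\mathbf w\cdot\mathbf e\ge0$. For every unit vector $\mathbf v$, letting $n\to\infty$ in $F_{s_n}(\mathbf w_{s_n})\le F_{s_n}(\mathbf v)$ gives $F_\gamma(\mathbf w)\le F_\gamma(\mathbf v)$, so $\mathbf w$ minimizes $F_\gamma$. But $0\le\mathbf w\cdot\mathbf e\le1$ gives $A_\gamma(\mathbf w)=1$, while $A_\gamma(-\mathbf e)=2/3$.

In either case, the constant sequence at the minimizer violates Definition 1. ∎

Both statements of Awasthi et al. are special cases, and the second no longer needs $\phi$ to be non-increasing.

**Corollary 3 (cf. Awasthi et al., 2021a, Theorems 22 and 23).** *Let $d\ge1$ and $\gamma\in(0,1)$, and let $\phi:\mathbb R\to\mathbb R_+$ be continuous. Then neither the margin-based loss $\phi$ nor the supremum-based loss $\tilde\phi$ is $\mathscr H_{\rm lin}$-consistent with respect to $\ell_\gamma$.*

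**Proof.** The map $(\mathbf w,\mathbf x,\mathbf z)\mapsto\phi(y\,\mathbf w\cdot(\mathbf x+\mathbf z))$ is uniformly continuous on the compact set where $\|\mathbf w\|=1$, $\|\mathbf x\|\le1$ and $\|\mathbf z\|\le\gamma$. Its value at $\mathbf z=0$ and its supremum over $\mathbf z$ are therefore continuous losses, and Theorem 2 applies. ∎

Two input points are the fewest possible. On distributions with a single input point, consistency amounts to (non-uniform) calibration. Awasthi et al. (2021b) showed that $\tilde\phi$ is $\mathscr H_{\rm lin}$-calibrated for the continuous function $\phi(t)=\min\{1,\max\{0,1-t/\rho\}\}$, for any $\rho>0$.

**Remark 4.** Theorem 2 does not depend on counting a margin of exactly $\gamma$ as an error. Suppose that such a margin counts as correct for positive examples, as under the convention $\operatorname{sign}(0)=+1$. Use $\mathscr P_s$ with $s\in(0,\gamma]$. If $\mathbf w_s\cdot\mathbf e\ge0$ for some $s<\gamma$, then $\mathbf w_s$ has adversarial risk $1$, while $-\mathbf e$ has risk $2/3$. Otherwise, letting $s\uparrow\gamma$ along a subsequence gives a minimizer $\mathbf w$ of $F_\gamma$ with $\mathbf w\cdot\mathbf e\le0$. Its adversarial risk is at least $2/3$, while that of $\mathbf e$ is $1/3$.

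### 3.2 Inputs on the unit circle

The distributions of Awasthi et al. (2021a) are supported on the unit circle, whereas Theorem 2 uses an input of norm close or equal to $\gamma$. The next result gives a short argument on the circle as well, with a distribution that does not depend on the loss.

**Theorem 5.** *Let $d\ge2$ and $\gamma\in(0,1)$. There is a distribution with inputs on a unit circle such that $\mathcal R^*_{\ell_\gamma}=0$ but $\mathcal R_{\ell_\gamma}(\mathbf w)>0$ for every unit vector $\mathbf w$. On this distribution, the implication in Definition 1 with $\ell'=\ell_\gamma$ fails for every continuous loss $\ell$.*

The proof is in Appendix B. A predictor in the plane is robustly correct on an open arc of fixed length. We spread the mass over a half-open arc of that same length, with an atom at its closed end. An open arc can then capture nearly all of the mass, but never all of it. So the adversarial risk has no minimizer, whereas the risk of a continuous loss always has one. Unlike Theorem 2, this argument relies on the treatment of ties in (1).

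## 4. Conclusion

Continuous surrogates are inconsistent for robust linear classification because the optimal adversarial risk can jump when a single example moves, while limits of surrogate minimizers remain minimizers. Two collinear examples suffice to exploit this, and no property of the surrogate other than continuity is needed. Theorem 5 shows further that, for $d\ge2$, the assumption $\mathcal R^*_{\ell_\gamma}=0$ alone does not restore consistency for any continuous loss.

## References

P. Awasthi, N. Frank, A. Mao, M. Mohri, and Y. Zhong. Calibration and consistency of adversarial surrogate losses. *NeurIPS*, 2021a. Theorem and appendix numbers refer to the preprint arXiv:2104.09658.

P. Awasthi, A. Mao, M. Mohri, and Y. Zhong. A finer calibration analysis for adversarial robustness. arXiv:2105.01550, 2021b.

P. Awasthi, A. Mao, M. Mohri, and Y. Zhong. $\mathscr H$-consistency estimation error of surrogate loss minimizers. arXiv:2205.08017, 2022.

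H. Bao, C. Scott, and M. Sugiyama. Calibrated surrogate losses for adversarially robust classification. *COLT*, 2020. Corrigendum: arXiv:2005.13748.

S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. *ICML*, 2012.

C. Berge. *Topological Spaces*. Oliver and Boyd, 1963.

N. Frank and J. Niles-Weed. The adversarial consistency of surrogate risks for binary classification. *NeurIPS*, 2023.

D. Khurana, A. Thilagar, D. Kimpara, and R. Frongillo. Consistency conditions for differentiable surrogate losses. arXiv:2505.13760, 2025.

P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

P. Long and R. Servedio. Consistency versus realizable $H$-consistency for multiclass classification. *ICML*, 2013.

A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

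L. Meunier, R. Ettedgui, R. Pinot, Y. Chevaleyre, and J. Atif. Towards consistency in adversarial classification. *NeurIPS*, 2022.

H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17, 2016.

C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus. Intriguing properties of neural networks. *ICLR*, 2014.

## Appendix A. Related Work

The impossibility theorem is due to Awasthi et al. (2021a). Their proof (Appendix C.6 there) uses distributions on the circle indexed by an angle $\sigma$, with $\gamma=\cos(\sigma/2)$. A computation in twelve cases identifies the optimal robust classifier. A first-order condition then shows that consistency forces $\phi(\cos(\sigma/2))=\phi(-\cos(\sigma/2))$. Varying $\sigma$ makes $\phi$ even on $[-1,1]$, and a second distribution excludes even losses. Varying $\sigma$ also varies $\gamma$, however, so for one fixed radius the first step as written gives only $\phi(\gamma)=\phi(-\gamma)$. Theorem 2 keeps $\gamma$ fixed throughout.

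Other negative results in this area concern narrower families of losses or other hypothesis sets. Bao et al. (2020) and Awasthi et al. (2021b) show that convex losses are not calibrated. Awasthi et al. (2022) rule out non-trivial $\mathscr H$-consistency bounds for supremum-based convex and sigmoid losses. Over all measurable functions, Meunier et al. (2022) exclude convex losses, and Frank and Niles-Weed (2023) characterize the consistent supremum-based losses, which include the $\rho$-margin loss. A failure of calibration cannot by itself yield Corollary 3, since continuous calibrated losses exist.

Each ingredient of our proof has precedents:

- Identity (1) is Proposition 1 of Bao et al. (2020). The distinction between $\|\mathbf x\|\le\gamma$ and $\|\mathbf x\|>\gamma$ appears in their corrigendum, and in the *distinguishing* points of Awasthi et al. (2021b).
- Distributions with a few atoms were used against convex surrogates for linear predictors by Long and Servedio (2010) and Ben-David et al. (2012).
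- Examining a surrogate where the optimal prediction switches is standard in calibration analysis (Ramaswamy and Agarwal, 2016; Khurana et al., 2025). There one varies the label probabilities, and both predictions are optimal at the switch. Here we move an input, and only one of the two is optimal at the switch.
- That limits of minimizers are minimizers is part of the maximum theorem of Berge (1963). The proof of Theorem 2 verifies the needed case directly.

## Appendix B. Deferred Proofs

### B.1 Proof of Theorem 5

Write $\gamma=\cos\alpha$ with $\alpha\in(0,\pi/2)$, and let $\mathbf u(\theta)=(\cos\theta,\sin\theta,0,\dots,0)$. Let $\Theta$ equal $-\alpha$ with probability $1/2$, and otherwise be uniform on $(-\alpha,\alpha)$. Let $y$ be an independent uniform sign, and set $\mathbf x=y\,\mathbf u(\Theta)$. By (1),
$$\mathcal R_{\ell_\gamma}(\mathbf w)=\mathbb P\big[\mathbf w\cdot\mathbf u(\Theta)\le\gamma\big].$$

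For $0<\epsilon<\alpha$, the predictor $\mathbf u(-\epsilon)$ has margin $\cos(\Theta+\epsilon)$, so it errs exactly when $\Theta\ge\alpha-\epsilon$. Its risk is $\epsilon/(4\alpha)$. Hence $\mathcal R^*_{\ell_\gamma}=0$.

Suppose that a unit vector $\mathbf w$ has risk $0$. The atom forces $\mathbf w\cdot\mathbf u(-\alpha)>\gamma$. The uniform part forces $\mathbf w\cdot\mathbf u(\theta)>\gamma$ for almost every $\theta\in(-\alpha,\alpha)$, so $\mathbf w\cdot\mathbf u(\alpha)\ge\gamma$ by continuity. Since $\mathbf u(-\alpha)+\mathbf u(\alpha)=2\gamma\,\mathbf u(0)$, adding the two inequalities gives $\mathbf w\cdot\mathbf u(0)>1$, which is impossible.

Finally, a continuous loss $\ell$ is uniformly continuous on its compact domain. Thus $\mathcal R_\ell$ is continuous on the sphere and has a minimizer $\mathbf w$. Since $\mathcal R_{\ell_\gamma}(\mathbf w)>0=\mathcal R^*_{\ell_\gamma}$, the constant sequence at $\mathbf w$ violates Definition 1. ∎
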